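# Oriented Matroids Determined by Sign Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear system $Ax=0$ in which only some of the variables are observed. The space of observed values is called *qualitative* if its set of sign patterns depends only on the sign pattern of $A$. We show that the qualitative subspaces are exactly those built from totally nonnegative subspaces, taken up to order and signs of coordinates, by one operation: a direct sum of linear programs under a sign condition on objective values. Among the resulting oriented matroids, the reorientations of positroids are characterized by two excluded minors on six elements. In the 4-connected case there is exactly one exception. As an application, we compute the permanent of $|A|$ in polynomial time for every rational, rectangular, totally sign-nonsingular matrix $A$.

## 1 Introduction

The object of this paper is the subspace
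$$S(A,T)=\{x[T]\mid Ax=0\}\subseteq\mathbb R^T,$$
where $A$ is a real matrix and $T$ is a set of its columns. The variables outside $T$ are auxiliary. Write $\mathcal Q(A)$ for the set of matrices with the sign pattern of $A$, and $\operatorname{sgn}S$ for the set of sign patterns of the vectors in a subspace $S$. The pair $(A,T)$ is *sign-determined* if $\operatorname{sgn}S(\tilde A,T)$ is the same for all $\tilde A\in\mathcal Q(A)$. A subspace is *qualitative* if it equals $S(A,T)$ for such a pair.

Conditions of this kind belong to qualitative matrix theory [4]. Suppose that $T$ contains all columns and $A$ has row-full term-rank. Then $(A,T)$ is sign-determined if and only if $A$ is *totally sign-nonsingular*, which means that each maximal minor has constant sign on $\mathcal Q(A)$ [11, 19]. Iwata and Kakimura [9] used these matrices to solve linear programs from sign patterns and gave a polynomial recognition algorithm. They also observed that the condition says that all matrices in $\mathcal Q(A)$ represent the same oriented matroid. We ask which oriented matroids, and which subspaces, can be forced by signs in this way.

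One supply comes from planarity. Call a subspace *positive* if its Plücker coordinates become nonnegative after reordering the coordinates and negating some of them. The oriented matroids of positive subspaces are the reorientations of positroids. Postnikov's parametrization [17], combined with Kasteleyn signs [20], shows that every positive subspace is qualitative.

We prove a converse.

- The qualitative subspaces are exactly those generated from positive ones by *compatible sums* (Theorem 3.1).
- A qualitative subspace is positive if and only if it has no minor in an explicit family of three-dimensional subspaces of $\mathbb R^6$. This family represents two oriented matroids (Theorem 3.2).
- A qualitative subspace with a 4-connected matroid is positive, apart from one family on six coordinates that represents a single oriented matroid (Theorem 3.3).

The structure also yields an algorithm. For a square sign-nonsingular matrix, the permanent of the entrywise absolute value $|A|$ is $|\det A|$. For a rectangular totally sign-nonsingular matrix it is $\sum_J|\det A[J]|$, whereas the Binet–Cauchy formula gives only the sum of squares. The former sum is the volume of a zonotope and is #P-hard for general matrices [6]. We compute it in polynomial time for rational totally sign-nonsingular matrices (Corollary 8.2). More generally, we count weighted matchings that may miss boundary vertices in any bipartite graph signed so that its boundary minors have no cancellation (Theorem 8.1). For bipartite graphs with positive weights, this extends the planar results of Valiant [21] and of Giuliani, Jauslin, and Lieb [8].

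The closest earlier work is that of Kakimura [10]. He characterized by excluded minors the *graphs* that admit a totally sign-nonsingular signing, and showed how to find such a signing in polynomial time. Our results give a construction, allow auxiliary variables, and identify the subspaces represented. Marcott [15] studied which transversal matroids are positroids. Lisitsyn, Pratt, Sherman-Bennett, and Trnka [13] studied boundary measurements of nonplanar graphs, where cancellation generally occurs.

Our main tools are the doubling construction of [9, Theorem 4.2] and the structure theorem for Pfaffian braces of Robertson, Seymour, and Thomas [18] and McCuaig [16]. Giannopoulou and Wiederrecht [7] used the latter to reduce a brace to a planar one with a prescribed face. Our task is to make the decomposition respect the reflection of the doubled graph and to follow its effect on the subspace.

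Section 2 collects preliminaries, and Section 3 states the characterizations. Section 4 passes from sign patterns to networks. Sections 5 and 6 describe these networks, and Section 7 completes the proofs. The counting algorithm is in Section 8.

## 2 Subspaces and Bipartite Graphs

Let $S\subseteq\mathbb R^T$ have Plücker coordinates $p_I$. A set $I$ is *free* if $p_I\ne0$. The free sets are the bases of the *matroid of $S$*. For a free set $I$, the *tableau* $\Delta$ describes $S$ by $z_s=\sum_{t\in I}\Delta_{st}z_t$ for $s\notin I$. Its minors are the numbers $\pm p_J/p_I$.

The set $\operatorname{sgn}S$ and the signs of the $p_I$, up to a common sign, determine each other. A nonzero vector of $S$ with minimal support is *elementary*. Every vector of $S$ is a sum of elementary vectors that agree with it in sign on their supports. See [2] for these facts.

To *drop* a coordinate is to project it away. To *zero* a coordinate $t$ is to impose $z_t=0$ and then drop it. A *minor* results from a sequence of these operations. Two subspaces are *equivalent* if they differ by renaming coordinates and multiplying them by nonzero scalars. Minors and orthogonal complements of a positive subspace are positive with respect to the inherited order, and this order may be shifted cyclically [1, 17].

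For $F\subseteq T$, put
$$\lambda(F)=\dim S-\dim(S\cap\mathbb R^F)-\dim(S\cap\mathbb R^{T\setminus F}).$$
The matroid of $S$ is *4-connected* if $\lambda(F)\ge\min\{|F|,|T\setminus F|,3\}$ for all $F$.

For a matrix $K$ with row set $R$ and column set $C$, the bipartite graph $G(K)$ on $V=R\cup C$ has an edge for each nonzero entry. We write $\Gamma(X)$ for the set of neighbors of $X$. Let $K[Y,Y']$ be the submatrix with rows in $Y$ and columns in $Y'$. Put $K[Y]=K[Y,Y]$ and $K-X=K[V\setminus X]$. If $K[Q]$ is nonsingular, $K/Q$ denotes its Schur complement. We abbreviate $Y\cup\{v\}$ and $Y\setminus\{v\}$ by $Y+v$ and $Y-v$.

A *perfect* matching covers all vertices. Let $\operatorname{pm}K$ be the sum, over the perfect matchings of $G(K)$, of the products of the absolute values of their entries. A nonsquare matrix is given determinant zero. We call $K$ *cancellation-free* if $|\det K|=\operatorname{pm}K$. This property depends only on the sign pattern and survives when entries are replaced by zero. A matrix is *sign-nonsingular* if it is cancellation-free and its graph has a perfect matching.

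The next lemma uses an argument of Camion [5].

**Lemma 2.1.** *Two subspaces whose Plücker coordinates agree in absolute value are equivalent.*

*Proof.* Take their tableaux for the same free set. These have the same graph, and their minors agree in absolute value. Mark the edges at which the signs differ. If some cycle has an odd number of marked edges, a shortest such cycle is chordless. The two corresponding minors then have absolute values $|\alpha+\beta|$ and $|\alpha-\beta|$ with $\alpha\beta\neq0$, a contradiction. Hence the marked edges form a cut. Negate the coordinates on one side of it. □

A bipartite graph is *elementary* if the edges that lie in perfect matchings form a connected spanning subgraph. In that case every edge lies in a perfect matching, and $|\Gamma(X)|>|X|$ for each nonempty proper set $X$ of rows [14, Theorem 4.1.1].

A *brace* is an elementary bipartite graph in which any two disjoint edges extend to a perfect matching. Equivalently, each nonempty set $X$ of rows has $|\Gamma(X)|\ge|X|+2$ or is adjacent to all columns [18, (3.1)]. The graph of a sign-nonsingular matrix is Pfaffian. The trisum theorem of [16, 18] therefore gives the following.

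**Theorem 2.2** (Robertson, Seymour, and Thomas; McCuaig). *If the graph of a sign-nonsingular matrix is a brace, then it is planar, or it is the Heawood graph, or it has two rows and two columns whose deletion leaves at least three components.*

Such a set of four vertices is a *trisector*. The Heawood graph has 14 vertices and girth six.

**Theorem 2.3** (Speyer [20, Theorems 2 and 3]; Postnikov [17], see [12, Theorem 7.12]). *Suppose that $G(A)$ is drawn in a disk without crossings, with a set $T$ of columns on the boundary. Suppose that the numbers $\operatorname{pm}(A-(T\setminus J))$ for $J\subseteq T$ are not all zero. After changing signs of entries of $A$, every $A-X$ with $X\subseteq T$ is cancellation-free, and these numbers are the Plücker coordinates of $S(A,T)^\perp$ in the boundary order. Every subspace with nonnegative Plücker coordinates arises in this way.*

## 3 Sums and Theta Subspaces

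Let $S_1\subseteq\mathbb R^{T_1}$ and $S_2\subseteq\mathbb R^{T_2}$ share at most two coordinates. Each shared coordinate has one of two roles, $f$ or $g$, and each role is used at most once. The *sum* consists of the vectors $z$ obtained from $z^1\in S_1$ and $z^2\in S_2$ by
$$z_f=z^1_f+z^2_f,\qquad z_g=z^1_g=z^2_g,\qquad z_t=z^i_t\ \text{ for unshared }t\in T_i. \tag{1}$$
A condition is omitted if its role is unused. As part of the operation, we may *remove* shared coordinates, by zeroing $f$ or dropping $g$.

A sum is *compatible* unless both $f$ and $g$ are shared and there are elementary vectors $y^i\in S_i$ with $y^1_fy^1_gy^2_fy^2_g<0$.

The letters $f$ and $g$ follow [9], where $\max\{cx\mid Ax=b,\ x\ge0\}$ is encoded by the matrix
$$\begin{pmatrix}1&-c&0\\0&A&-b\end{pmatrix}$$
with first column $f$ and last column $g$. On the null spaces of such matrices, (1) places two programs side by side and adds their objectives. Compatibility says that basic solutions of the two programs, feasible or not, never have objective values of opposite signs.

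For $\theta_0\ge0$ and $\theta_1,\theta_2,\theta_3>0$, define the *theta subspace*
$$\Theta=\{(x_1,x_2,x_3,\ x_0+x_1,\ x_0+x_2,\ x_0+x_3)\mid \theta_0x_0=\theta_1x_1+\theta_2x_2+\theta_3x_3\}.$$

**Theorem 3.1.** *A subspace is qualitative if and only if it can be obtained from positive subspaces by repeated compatible sums.*

**Theorem 3.2.** *A qualitative subspace is positive if and only if none of its minors is equivalent to a theta subspace.*

**Theorem 3.3.** *A subspace whose matroid is 4-connected is qualitative if and only if it is positive or equivalent to a theta subspace with $\theta_0>0$.*

The proofs are completed in Section 7. Note that minors of qualitative subspaces are qualitative: dropping a coordinate makes a variable auxiliary, and zeroing it deletes a column.

**Example 1.** Consider
$$K=\begin{pmatrix}\theta_0&-\theta_1&-\theta_2&-\theta_3\\1&1&0&0\\1&0&1&0\\1&0&0&1\end{pmatrix}.$$
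The only minors with more than one term are principal minors containing the first row. These equal $\theta_0+\sum_{i\in J}\theta_i$ with $J\subseteq\{1,2,3\}$. Thus $(K\ \ {-\mathrm{Id}})$ is totally sign-nonsingular, and $\Theta$ is a minor of its null space. Hence $\Theta$ is qualitative, and its oriented matroid depends only on whether $\theta_0=0$. For $\theta_0>0$ the matroid is uniform of rank three.

**Lemma 3.4.** *No theta subspace is positive.*

*Proof.* Write $a_i=x_i$ and $b_i=x_0+x_i$. The nonzero coordinates of a two-dimensional subspace are linear forms on it, and hence points of a projective line. For a positive subspace, these points occur in the cyclic order that witnesses positivity.

Zero $b_1$. Then $a_1=-x_0$, and $x_0$ is a positive combination of $a_2$ and $a_3$. This gives the cyclic order $a_2,a_1,b_3,a_3$. Zeroing $b_2$ instead gives $a_1,a_2,b_3,a_3$. These orders differ even after reversal, so they cannot be inherited from one order. □

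**Lemma 3.5.** *A compatible sum of qualitative subspaces is qualitative.*

*Proof.* We may assume that no coordinate is removed. We first show that the sign patterns of the sum depend only on $\operatorname{sgn}S_1$ and $\operatorname{sgn}S_2$.

Take $z^i\in S_i$ with equal signs at $g$, and scale them positively so that $z^1_g=z^2_g$. The sign pattern of $z$ is determined unless $z^1_fz^2_f<0$. In that case, decompose each $z^i$ into elementary vectors that agree with it in sign. By compatibility, one of the two decompositions has no term that is nonzero at both $f$ and $g$. Multiply its terms that are nonzero at $f$ by any positive number. This keeps $\operatorname{sgn}z^i$ and $z^i_g$, and rescales $z^i_f$. If $g$ is not shared, simply rescale $z^1$. Thus all three signs of $z_f$ occur, which proves the claim.

Now join sign-determined systems for $S_1$ and $S_2$ by the equations (1). Changing the magnitudes of the coefficients yields a sum of subspaces with sign patterns $\operatorname{sgn}S_1$ and $\operatorname{sgn}S_2$. This sum is again compatible, so its sign patterns are unchanged. □

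The matroid version of the next lemma is known [1, 3].

**Lemma 3.6.** *A sum of positive subspaces that share at most one coordinate is positive.*

*Proof.* Again assume that no coordinate is removed. For a direct sum, use a block diagonal matrix. Suppose that $g$ is shared. If it vanishes on one summand, the sum is a direct sum of minors and a zero coordinate.

Otherwise, shift the orders so that $g$ is last in $T_1$ and first in $T_2$. After changing signs of coordinates, $S_1$, $S_2$, and their sum are the row spaces of
$$\begin{pmatrix}Y_1&0\\y_1&1\end{pmatrix},\qquad\begin{pmatrix}1&y_2\\0&Y_2\end{pmatrix},\qquad\begin{pmatrix}Y_1&0&0\\y_1&1&y_2\\0&0&Y_2\end{pmatrix},$$
where the first two matrices have nonnegative maximal minors. Each nonzero maximal minor of the third is a product of maximal minors of the first two.

If $f$ is shared, taking orthogonal complements gives the previous case. □

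## 4 Coherent Networks

It is convenient to treat rows and columns alike. A *network* $N=(K,T)$ is a matrix $K$ with a set $T\subseteq V=R\cup C$ of *terminals*. Write $G=G(K)$. For each $x\in\mathbb R^C$ with $(Kx)_r=0$ at all nonterminal rows, record $z_c=x_c$ at the terminal columns and $z_r=(Kx)_r$ at the terminal rows. These vectors form the subspace $S(N)\subseteq\mathbb R^T$.

Put $d_X=\det(K-X)$ for $X\subseteq T$. Adding a slack column for each terminal row writes $S(N)$ as $S(A,T)$. If some $d_X$ is nonzero, then $A$ has full row rank and its auxiliary columns are independent. Cramer's rule then gives the Plücker coordinates of $S(N)$ as
$$p_I=\pm d_X,\qquad I=X\triangle(T\cap R), \tag{2}$$
with signs that do not depend on the entries.

A *$T$-matching* is a matching that covers all nonterminals. We call $N$ *coherent* if it has a $T$-matching and $K-X$ is cancellation-free for every $X\subseteq T$.

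**Theorem 4.1.** *A subspace is qualitative if and only if it equals $S(N)$ for a coherent network $N$.*

*Proof.* Sufficiency follows from (2). For necessity, let $(A,T)$ be sign-determined, and use induction on the size of $A$. The dimension of $S(\tilde A,T)$ is constant on $\mathcal Q(A)$.

Suppose that a nonempty set $J$ of auxiliary columns has $|\Gamma(J)|\le|J|$, and take $J$ minimal. By Hall's theorem, the block $A[\Gamma(J),J]$ has a matching that covers its rows. Let a prime denote deletion of these rows and columns. Then $S(\tilde A,T)\subseteq S(\tilde A',T)$. Equality holds once the block is perturbed to have full row rank, and this perturbation does not change $\tilde A'$. By comparing dimensions, equality holds for every $\tilde A$. Induction applies to $(A',T)$.

Suppose next that a nonempty set $U$ of rows has $|\Gamma(U)|\le|U|$. Take $U$ minimal, and delete $U$ and $\Gamma(U)$. Now $S(\tilde A,T)\supseteq S(\tilde A',T\setminus\Gamma(U))\oplus0$, with equality once the block has full column rank. The same argument applies. A zero coordinate is represented by an isolated terminal row.

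In the remaining case, Hall's condition holds strictly for the rows and for the auxiliary columns. It therefore still holds after the two ends of any edge are deleted. By the Mendelsohn–Dulmage theorem [14], a set of rows and a set of columns that can each be covered by a matching can be covered simultaneously. Hence a $T$-matching exists, and every edge lies in one.

Suppose that some $A-X$ has cancellation. Regard the nonzero entries as variables. Then $d_X$ takes both signs on $\mathcal Q(A)$. Moving between two generic points one variable at a time, we find a sign change in a single variable $a$.

Write $d_Y=\alpha_Ya+\beta_Y$ for each $Y\subseteq T$. For a nonempty open set of values of the other variables, the root $a=-\beta_X/\alpha_X$ gives a matrix in $\mathcal Q(A)$. All $d_Y$ vanish there, since otherwise (2) would give a matroid different from the generic one. It follows that $\alpha_Xd_Y=\alpha_Yd_X$ identically. The irreducible factor $q$ of $d_X$ that involves $a$ does not divide $\alpha_X$, so it divides every $d_Y$.

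Like $d_X$, the factor $q$ is homogeneous of degree zero or one in each row and each column. Its monomials therefore match a fixed nonempty row set $U$ onto a fixed column set $J$. Thus every $T$-matching matches $U$ onto $J$. But $|\Gamma(U)|>|J|$, and every edge lies in a $T$-matching. This contradiction shows that $(A,T)$ is coherent. □

Theorems 2.3 and 4.1 show that positive subspaces are qualitative.

Call $Y\subseteq V$ *feasible* if $G[Y]$ has a matching that covers $Y\setminus T$. Put $N[Y]=(K[Y],T\cap Y)$.

**Lemma 4.2.** *Let $N$ be coherent. If $V\setminus Y$ is feasible, then $K[Y\setminus X]$ is cancellation-free for all $X\subseteq T$. If $Y$ is also feasible, then $N[Y]$ is coherent.*

*Proof.* A fixed matching on $V\setminus Y$ extends all terms of $\det K[Y\setminus X]$ to terms of one determinant $d_{X'}$, with a common change of sign. □

**Lemma 4.3.** *Let $N$ be coherent, and let $Q$ be a set of nonterminals with $K[Q]$ nonsingular. Let $Z\subseteq V\setminus Q$ contain all neighbors of $Q$ outside $Q$. If all submatrices of $W=(K/Q)[Z]$ are cancellation-free, then $(K/Q,T)$ is coherent and has the same subspace as $N$.*

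*Proof.* Gaussian elimination shows that the subspace is unchanged. The matrices $K/Q$ and $K-Q$ agree outside the block on $Z$. Let $K_0$ be either matrix with that block set to zero. Sort the perfect matchings by the set $Y$ of vertices of $Z$ that are matched inside $Q\cup Z$. For $X\subseteq T$, this gives
$$\operatorname{pm}(K-X)=\sum_{Y\subseteq Z\setminus X}\operatorname{pm}K[Q\cup Y]\,\operatorname{pm}(K_0-X-Y).$$
The same formula holds for $K/Q$, with $W[Y]$ in place of $K[Q\cup Y]$. By hypothesis,
$$|\det K[Q]|\operatorname{pm}W[Y]=|\det K[Q\cup Y]|\le\operatorname{pm}K[Q\cup Y].$$
Therefore
$$|\det K[Q]|\operatorname{pm}(K/Q-X)\le\operatorname{pm}(K-X)=|\det K[Q]|\,|\det(K/Q-X)|.$$
Thus $K/Q-X$ is cancellation-free. It is nonsingular whenever $K-X$ is. □

## 5 Structure of Coherent Networks

### 5.1 The Double

Take a second copy $\sigma V$ of $V$, and let $\sigma$ be the involution that exchanges the copies. Following [9], form the matrix
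$$H=\begin{pmatrix}E_R&K\\-K^\top&E_C\end{pmatrix}$$
with rows $R\cup\sigma C$ and columns $\sigma R\cup C$. Here $E_R$ and $E_C$ are diagonal, with ones at the terminals and zeros elsewhere. The *double* $D=G(H)$ consists of $G$, its mirror image $\sigma G$, and a *rung* joining $t$ to $\sigma t$ for each terminal $t$. The map $\sigma$ is an automorphism of $D$ that exchanges rows and columns.

Expanding by the set of rungs used gives
$$\det H=\sum_{X\subseteq T}\det(K-X)\det(K-X)^\top. \tag{3}$$
If $N$ is coherent, all terms in this expansion are positive, so $H$ is sign-nonsingular.

Call $N$ *elementary* if $D$ is elementary. Then $G$ is connected, each edge lies in a $T$-matching, and each terminal is missed by a $T$-matching. Call $N$ *rigid* if all its $T$-matchings are perfect.

**Lemma 5.1.** *If a coherent network is neither elementary nor rigid, then $V$ has a partition into nonempty sets $V_1,V_2$ that no edge of a $T$-matching joins. The networks $N[V_i]$ are coherent, and $S(N)=S(N[V_1])\oplus S(N[V_2])$.*

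*Proof.* A $T$-matching, its mirror image, and the rungs at the missed terminals form a perfect matching of $D$. If there were no such partition, these matchings would show that $D$ is elementary. The last sentence follows from Lemma 4.2 and (2), because deleting the edges between $V_1$ and $V_2$ changes no $d_X$. □

A set $P\subseteq V$ with $|P|\ge3$ is *tight* if it has one more column than rows, and its rows are nonterminals with all their neighbors in $P$. A set that satisfies this condition with rows and columns exchanged is also called tight.

**Theorem 5.2.** *An elementary coherent network satisfies at least one of the following.*

(a) *The graph obtained from $G$ by adding a vertex adjacent to all terminals is planar.*

(b) *The graph $G$ has a cut vertex.*

(c) *There is a tight set.*

(d) *There are a nonempty set $Q$ of nonterminals and a set $Z\subseteq V\setminus Q$ of two rows and two columns that contains all neighbors of $Q$ outside $Q$. The matrix $K[Q]$ is nonsingular. The matrices $(K/Q)[Z]$ and $K[Q\cup Y]$ for $Y\subseteq Z$ are cancellation-free.*

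(e) *The double is a brace, and there are a row $u$ and a column $v$ such that $G-\{u,v\}$ has at least three components, each containing a terminal.*

Two lemmas prepare the proof.

**Lemma 5.3.** *If $N$ is elementary and satisfies neither* (b) *nor* (c), *then $D$ is a brace.*

*Proof.* Call a vertex set of $D$ *closed* if it contains all neighbors of its rows. Its *surplus* is its number of columns minus its number of rows. Every nonempty proper closed set has positive surplus. If $D$ is not a brace, there is a closed set $F$ of surplus one such that $F$ and its complement each have at least three vertices.

The complement of $\sigma F$ is closed, so $P=F\setminus\sigma F$ is closed. The set $F\cap\sigma F$ has the form $Y\cup\sigma Y$ with $Y\subseteq V$, and has surplus zero. Hence $P$ has surplus one.

No rung has both ends in $P$. Therefore $P\cap V$ and $P\cap\sigma V$ are both closed, and one of them is empty. If $|P|\ge3$, then whichever of $P$ and $\sigma P$ lies in $V$ is tight.

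Thus $P$ is a single vertex, equal to $v$ or $\sigma v$ for some $v\in V\setminus Y$. The rows of $Y\cup\sigma Y$ have no outside neighbor except this vertex. By symmetry, its columns have none except the mirror image of this vertex. So $v$ separates $Y$ from $V\setminus(Y+v)$ in $G$. The size conditions on $F$ make both sets nonempty, which gives (b). □

### 5.2 Trisectors

**Lemma 5.4.** *Let $H$ be sign-nonsingular, and let its graph $D$ be a brace with a trisector $Z$. Let $F_1,\dots,F_k$ be the vertex sets of the components of $D-Z$.*

(i) *Each $F_i$ has a perfect matching and is adjacent to all of $Z$.*

(ii) *For a row $r\in Z$, a column $c\in Z$, and $i\ne j$, some perfect matching of $D$ matches $r,c$ into $F_i$ and the other two vertices of $Z$ into $F_j$.*

(iii) *Each $H[F_i]$ is nonsingular. The matrices $W_i=-H[Z,F_i]H[F_i]^{-1}H[F_i,Z]$ have a common sign pattern, whose four entries have negative product. The nonzero entries of $W_0=H[Z]$ agree with this pattern.*

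*Proof.* The neighborhood condition for braces and Hall's theorem give a perfect matching of $D-Z$. Applying that condition to the rows of $F_i$, and then to its columns, proves (i).

Let $\bar r,\bar c$ be the other row and column of $Z$. Extend an edge from $r$ to $F_i$ and an edge from $\bar c$ to $F_j$ to a perfect matching. Each component has as many rows as columns. Hence $c$ is matched into $F_i$ and $\bar r$ into $F_j$, which proves (ii).

Since $k\ge3$, part (ii) shows that each $D-F_l$ has a perfect matching. Thus $H[F_l]$ is sign-nonsingular.

Take distinct $i,j\in\{0,\dots,k\}$. In the rows and columns of $Z$, keep only the entries that join $r,c$ to $F_i$ and $\bar r,\bar c$ to $F_j$. For the index $0$, keep instead the entry that joins the two vertices in question. The resulting determinant is
$$\pm W_i(r,c)\,W_j(\bar r,\bar c)\prod_l\det H[F_l],$$
where the leading sign is opposite for the two diagonals of the block on $Z$. Its terms are terms of $\det H$, and by (ii) it is nonzero when $i,j\ge1$.

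Consequently, the nonzero products $W_i(r,c)W_j(\bar r,\bar c)$ have one sign on one diagonal and the opposite sign on the other. Any two indices can be compared with a third index $j\ge1$. This proves (iii). □

*Proof of Theorem 5.2.* Assume that (a), (b), and (c) fail. Then $|V|\ge3$, the graph $G$ is 2-connected, and $D$ is a brace.

If $D$ were planar, contracting $\sigma G$ would give (a). If $D$ were the Heawood graph, then $G$ would have seven vertices and contain a 6-cycle. The seventh vertex would have two neighbors on that cycle, which creates a 4-cycle.

By Theorem 2.2, $D$ therefore has a trisector $Z=Z_1\cup\sigma Z_2$ with $Z_1,Z_2\subseteq V$. By symmetry, assume $|Z_1|\ge|Z_2|$. We use repeatedly that every component of $D-Z$ is adjacent to all of $Z$.

*Case 1: $Z_2=\emptyset$.* One component contains $\sigma G$. Any other component $Q=F_i$ lies in $V$ and has no terminal. Let $Y\subseteq Z$ have as many rows as columns. By Lemma 5.4 (i) and (ii), $D-(Q\cup Y)$ has a perfect matching, so $K[Q\cup Y]$ is cancellation-free. The matrix $(K/Q)[Z]=W_0+W_i$ is cancellation-free by Lemma 5.4 (iii). Thus (d) holds.

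*Case 2: $Z_2=\{z\}$.* One component contains the connected graph $\sigma(G-z)$. Two others lie in $V$. Both are adjacent to $\sigma z$, so both contain $z$, which is impossible.

*Case 3: $|Z_1|=|Z_2|=2$ and $Z_1\neq Z_2$.* Call the components of $G-Z_1$ and of $\sigma(G-Z_2)$ *pieces*. Put $O=(Z_2\setminus Z_1)\cup\sigma(Z_1\setminus Z_2)$.

Let $Q\subseteq V$ be a piece that avoids $O$. It contains a terminal, for otherwise it would be a component of $D-Z$ with no neighbor in $\sigma Z_2$. The connected set $\sigma Q$ avoids $Z$. Since $G$ is 2-connected, $\sigma Q$ is adjacent to both vertices of $\sigma Z_1$. Hence the component of $D-Z$ containing $Q$ also contains $\sigma(Z_1\setminus Z_2)$. The symmetric statement holds for pieces in $\sigma V$.

Every component therefore meets $O$. It follows that $|O|=4$ and that some component contains exactly one vertex of $O$. By the previous paragraph, all pieces of this component meet $O$, so it is a single piece. We may assume that it lies in $V$. It contains only one vertex of $Z_2$, so it is adjacent to only one vertex of $\sigma Z_2$. This is a contradiction.

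*Case 4: $Z_1=Z_2=\{u,v\}$.* As in Case 3, each component $Q$ of $G-\{u,v\}$ contains a terminal. Hence the components of $D-Z$ are the sets $Q\cup\sigma Q$. It remains to show that $u$ and $v$ are not both rows or both columns.

Index both sides of $H$ by $V$. Then $H^\top=\Lambda H\Lambda$, where $\Lambda$ is diagonal with entries $1$ on $R$ and $-1$ on $C$. If $u$ and $v$ are of the same kind, each $W_i$ is therefore symmetric. Its diagonal entries are quotients of determinants of the form (3), so they are nonnegative. The product of its four entries is then nonnegative, contrary to Lemma 5.4 (iii). Thus (e) holds. □

## 6 Books

An elementary coherent network as in (e) is a *book*, and the components $Q_1,\dots,Q_k$ of $G-\{u,v\}$ are its *pages*. For instance, Example 1 gives a book whose terminals are the last three rows and columns. When $\theta_0=0$, its double is the graph called Rotunda in [18].

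For a page $Q$, let $N_Q$ be the network on $Q\cup\{u,v\}$ with terminals $(T\cap Q)\cup\{u,v\}$ and with the entry $K_{uv}$ replaced by zero. Let $N^Q=(K-Q,(T\setminus Q)\cup\{u,v\})$. By definition, $S(N)$ is a sum of $S(N_Q)$ and $S(N^Q)$ with $f=u$ and $g=v$.

**Theorem 6.1.** *For a book $N$, this sum is compatible, and $S(N)$ has a minor equivalent to a theta subspace.*

We first examine a single page.

**Lemma 6.2.** *For a page $Q$, every set $Q\cup Y$ with $Y\subseteq\{u,v\}$ is feasible, and the networks $N_Q$ and $N^Q$ are coherent. Moreover, there is $X\subseteq T\cap Q$ such that $K[Q\setminus X]$ and $K[(Q\setminus X)\cup\{u,v\}]$ are both nonsingular.*

*Proof.* Apply Lemma 5.4 (ii) to $F_i=Q\cup\sigma Q$, with $(r,c)$ equal to $(u,\sigma u)$, $(\sigma v,v)$, and $(u,v)$. Restricting the matchings to $G$ shows that $Q+u$, $Q+v$, and $Q\cup\{u,v\}$ are feasible.

Let $X$ be the set of terminals in $Q$ whose rungs the third matching uses. Its two halves give perfect matchings on $(Q\setminus X)\cup\{u,v\}$ and on $\sigma(Q\setminus X)$. In particular, $Q$ is feasible. These statements hold for every page, so Lemma 4.2 gives the remaining assertions. □

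**Lemma 6.3.** *The subspace $S(N_Q)$ has a free set $I$ with $v\in I$ and $u\notin I$, and coordinates $t\in I\cap Q$ and $s\in(T\cap Q)\setminus I$, such that the tableau satisfies $\Delta_{ut}\Delta_{st}\Delta_{sv}\ne0$.*

*Proof.* Take a matching $M$ of $G[Q]$ that covers $Q\setminus T$. By (2), it gives a free set $I$ consisting of $v$, the missed terminal columns, and the covered terminal rows.

Extend $M\cup\sigma M$ by rungs to a perfect matching of $F=Q\cup\sigma Q$. Direct its edges from column to row, and all other edges that meet $F$ from row to column. Then $\sigma$ reverses directions. The rung at a terminal $t\in Q$ points away from $G$ exactly when $t\in I$.

The vertices reachable within $F$ from a given column include equally many rows and columns. All neighbors in $F$ of these rows are also reachable. Since $D$ is a brace, these rows have both $v$ and $\sigma u$ as neighbors. The only arc that leaves a column goes to its mate, so every vertex of $F$ reaches both $v$ and $\sigma u$ through $F$. By symmetry, $u$ reaches every vertex of $F$.

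Hence there is a directed walk from $u$ to $v$ through $F$ that uses a rung. Let $t_1,\dots,t_{2l}$ be the terminals of its rungs, in order. Cut the walk at the rungs, and reflect the portions that lie in $\sigma G$. For each consecutive pair in
$$u,t_1,t_2,\dots,t_{2l},v, \tag{4}$$
we obtain a directed path in $G$ from the member outside $I$ to the member in $I$. Switching $M$ along this path changes the status, covered or missed, of exactly its two ends. By (2) and coherence, the corresponding tableau entry is nonzero. Thus (4) is a walk in $G(\Delta)$.

Among all free sets that contain $v$ but not $u$, and all walks (4) with $l\ge1$ and $t_i\in Q$, choose one with $l$ minimum. This walk is a path with no chord except possibly $uv$. If $l>1$, pivoting on the entry $(t_2,t_3)$ creates the edge $t_1t_4$ and keeps the edges between the remaining vertices of the path. This gives a shorter walk. Hence $l=1$. □

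*Proof of Theorem 6.1.* A *ratio* of a network with terminals $u,v$ is the tableau entry $\Delta_{uv}$ for a free set that contains $v$ but not $u$. By (2), each ratio of $N_{Q_i}$ has the form
$$\omega_i=-K[u,Y_i]\,K[Y_i]^{-1}K[Y_i,v],\qquad Y_i\subseteq Q_i,\quad Q_i\setminus Y_i\subseteq T.$$
Choose one ratio for each page. Then
$$\det K[Y_1\cup\dots\cup Y_k\cup\{u,v\}]=\pm\Big(K_{uv}+\sum_i\omega_i\Big)\prod_i\det K[Y_i].$$
Changing magnitudes in row $u$ rescales the summands independently. By coherence, no two of them have opposite signs.

Lemma 6.3 gives a minor of $S(N_{Q_i})$ of the form
$$z_u=\omega_iz_v+\beta_iz_{t_i},\qquad z_{s_i}=\gamma_iz_v+\delta_iz_{t_i},\qquad\beta_i\gamma_i\delta_i\ne0. \tag{5}$$
Pivoting on $\delta_i$ gives equations of the same form with the ratio $\omega_i-\beta_i\gamma_i/\delta_i$. So every page has a nonzero ratio. By comparing different pages, we may assume, after negating row $u$ if necessary, that $K_{uv}$ and all ratios of all pages are nonnegative.

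Each ratio of $N^Q$ is the sum of $K_{uv}$ and ratios of the other pages, so it is nonnegative too. If $y$ is an elementary vector of either summand with $y_uy_v\ne0$, then some free set meets the support of $y$ exactly in $v$. Hence $y_u/y_v$ is a ratio. This proves compatibility.

Now take the minor (5) in every page. After pivoting if necessary, we have $\theta_i:=-\beta_i\gamma_i/\delta_i>0$. For $i>3$, zero $t_i$ and drop $s_i$. Zero $u$ and drop $v$ if they belong to $T$. Put
$$x_0=z_v,\qquad x_i=\delta_iz_{t_i}/\gamma_i,\qquad\theta_0=K_{uv}+\sum_{i=1}^k\omega_i\ge0.$$
Then $z_{s_i}=\gamma_i(x_0+x_i)$ for $i\le3$, and row $u$ reads $\theta_0x_0=\theta_1x_1+\theta_2x_2+\theta_3x_3$. □

## 7 Characterizing Qualitative Subspaces

Order networks lexicographically by $(|V|,|T|)$.

**Lemma 7.1.** *A coherent network $N$ satisfies at least one of the following.*

(i) *The subspace $S(N)$ is positive.*

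(ii) *We have $S(N)=S(N')$ for a smaller coherent network $N'$.*

(iii) *The subspace $S(N)$ is a sum of the subspaces of two smaller coherent networks that share at most one coordinate. In each summand, a shared coordinate lies in some but not all free sets.*

(iv) *The network $N$ is a book.*

*Proof.* If $N$ is rigid, then $S(N)$ has only one nonzero Plücker coordinate and is positive. By Lemma 5.1, we may therefore assume that $N$ is elementary. We follow the cases of Theorem 5.2.

In case (a), add the slack columns. The graph of the resulting matrix can be drawn in a disk with the observed columns on the boundary. Theorem 2.3 gives a positive subspace whose Plücker coordinates have the same absolute values as those of $S(N)$. Lemma 2.1 yields (i).

In case (b), write $V=V_1\cup V_2$, where $V_1\cap V_2=\{v\}$ and no edge joins the nonempty sets $V_1-v$ and $V_2-v$. There are $T$-matchings that match $v$ into either side. Hence the sets $V_i$ and $V_i-v$ are feasible, and the networks $(K[V_i],(T\cap V_i)+v)$ are coherent by Lemma 4.2. In each of them, $v$ can be covered and can be missed. Their sum along $v$ gives (iii), where $v$ has the role $f$ if it is a row and $g$ if it is a column.

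In case (c), first let $P$ have more columns than rows. Every $T$-matching matches the rows of $P$ onto all but one of its columns. By Lemma 4.2, deleting this exceptional column from $K[P]$ leaves a nonsingular matrix. Every terminal of $P$ is exceptional for some $T$-matching. Choose an exceptional column $v$, taking a terminal if $P$ has one.

If $Q=P-v$ has no terminal, apply Lemma 4.3 with $v$ as the only column of $Z$. This gives (ii). If $t\in Q$ is a terminal, the null space of $K[P]$ is a line with nonzero coordinates at $t$ and $v$. Thus $z_t=\mu z_v$ on $S(N)$ for some $\mu\ne0$. So $S(N)$ is the sum, along $g=v$, of the subspace of the coherent network $(K,T-t)$ and a line on $\{t,v\}$. That line is the subspace of a $1\times1$ network, and (iii) holds.

If $P$ has more rows than columns, only the last step changes. The column space of $K[P]$, and hence $S(N)$, contains a vector with support $\{t,v\}$. We take the sum with its span along $f=v$.

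Case (d) gives (ii) by Lemma 4.3, and case (e) is (iv). □

*Proof of Theorem 3.1.* Positive subspaces are qualitative, so sufficiency follows from Lemma 3.5. For necessity, represent the subspace by a coherent network using Theorem 4.1. Apply induction with Lemma 7.1. For a book, use Lemma 6.2 and Theorem 6.1. □

*Proof of Theorem 3.2.* Necessity follows from Lemma 3.4. For sufficiency, let $N$ be a smallest coherent network such that $S(N)$ is not positive and has no theta minor. By Theorem 6.1, alternative (iii) of Lemma 7.1 holds. Let $S_1,S_2$ be the summands.

Each summand is equivalent to a minor of $S(N)$. This is clear for a direct sum. If $e$ is shared, take a free set of $S_2$ that contains $e$. Its tableau has a nonzero entry in column $e$. Hence $S_2$ has a minor on two coordinates $e,t$ that is a line with both coordinates nonzero. The sum of $S_1$ and this line, with $e$ removed, is a minor of $S(N)$ equivalent to $S_1$. The same argument applies to $S_2$.

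By minimality, both summands are positive. Lemma 3.6 gives a contradiction. □

*Proof of Theorem 3.3.* Sufficiency follows from Theorem 3.1 and Example 1.

For necessity, we first bound $\lambda$ in a sum. If a set $F$ of its coordinates satisfies $T_1\setminus T_2\subseteq F\subseteq T_1$, then
$$\lambda(F)\le|T_1\cap T_2|. \tag{6}$$
To see this, impose one condition for each shared coordinate. For $g$, impose $z^1_g=0$. For $f$, impose $z^2_f=0$ if $f\in F$, and $z^1_f=0$ otherwise. The resulting vectors split into vectors of the sum supported on $F$ and on its complement.

Let $S$ be qualitative and not positive, with a 4-connected matroid. Theorem 3.2 gives $|T|\ge6$. Take a smallest coherent network $N$ with $S(N)$ equivalent to $S$.

Suppose that (iii) of Lemma 7.1 holds. If no coordinate is shared, one summand has no coordinates, contrary to minimality. So a coordinate is shared, and each summand also has an unshared one. If the shared coordinate is retained, adding it to the smaller side gives a partition with at least two elements on each side and $\lambda\le1$, which is impossible. If it is removed, (6) forces one side to be a single coordinate. That summand is then a line, and $S$ is equivalent to the other summand. This again contradicts minimality.

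Thus $N$ is a book. Each page has at least two terminals by Lemma 6.3. Any division of the pages into two groups expresses $S(N)$ as a sum along $u$ and $v$. Suppose that $|T|\ge7$. Then at least one of the following choices of $F$ is available:

- the terminals of a page that has at least three;
- the terminals of two pages, when there are at least four pages;
- the terminals of one page together with a terminal in $\{u,v\}$.

In each case, both sides have at least three elements and $\lambda(F)\le2$, a contradiction. Hence $|T|=6$, and $S$ is equivalent to its own theta minor. Finally, $\theta_0=0$ would give $\lambda=2$ for the first three coordinates of $\Theta$. □

**Corollary 7.2.** *Up to relabeling and reorientation, the uniform oriented matroids of qualitative subspaces are the alternating ones and the oriented matroid of $\Theta$ with $\theta_0>0$.*

*Proof.* A uniform matroid of rank and corank at least three is 4-connected. A subspace of smaller dimension or codimension has no theta minor. The alternating oriented matroids are those with all Plücker signs positive. Apply Theorems 3.2 and 3.3. □

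## 8 Computing Permanents

Give each terminal $t$ of a coherent network a weight $m_t>0$, and put $m_v=0$ at nonterminals. With $m^X=\prod_{v\in X}m_v$, define
$$\Phi(Y)=\sum_{X\subseteq Y}m^X\operatorname{pm}K[Y\setminus X].$$
Thus $\Phi(V)$ is the weighted number of $T$-matchings.

**Theorem 8.1.** *For a coherent network with rational entries and positive rational terminal weights, $\Phi(V)$ can be computed in deterministic polynomial time.*

Taking all columns as terminals of weight one gives the following. If the term-rank is not row-full, the permanent is zero.

**Corollary 8.2.** *For a rational totally sign-nonsingular matrix $A$, the permanent of $|A|$, which is the sum of the absolute values of the maximal minors of $A$, can be computed in polynomial time.*

With the signing algorithm of [10], this applies to every nonnegative rational matrix whose support admits a totally sign-nonsingular signing.

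### 8.1 Quotients

A weighted network $N'$ on $V\setminus Q$ is a *quotient by $Q$* if $\Phi(Q)>0$ and
$$\Phi'(Y)=\Phi(Q\cup Y)/\Phi(Q)\qquad\text{for all }Y\subseteq V\setminus Q. \tag{7}$$
Suppose that $Z\subseteq V\setminus Q$ contains all outside neighbors of $Q$, and that only weights of vertices and edges within $Z$ are changed. Then it suffices to check (7) for $Y\subseteq Z$. Indeed, fix the matching edges that do not lie inside $Q\cup Z$, and sum over the rest.

**Lemma 8.3.** *In each of the cases* (b)–(e) *of Theorem 5.2, a coherent quotient by a nonempty set $Q$ can be constructed in polynomial time, with the following proviso. In cases* (b) *and* (e), *we take $Z=\{v\}$ and $Z=\{u,v\}$, respectively; the set $Q$ is any component of $G-Z$; and the values $\Phi(Q\cup Y)$ for $Y\subseteq Z$ are supplied.*

*Proof.* **(b)** Use $(K-Q,(T\setminus Q)+v)$ with $m'_v=\Phi(Q+v)/\Phi(Q)$. This network is coherent by the proof of Lemma 7.1.

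**(c)** After transposing, assume that $P$ has more columns than rows. Choose $v$ and $Q=P-v$ as in Lemma 7.1. Let $Z$ consist of $v$ and the rows outside $P$ that are adjacent to $P$. Lemma 4.3, applied to $(K,T\setminus Q)$, shows that $(K/Q,T\setminus Q)$ is coherent. We have
$$\Phi(Q)=|\det K[Q]|,\qquad\Phi(P)=\sum_{t\in P\cap T}m_t|\det K[P-t]|.$$
Put $m'_v=\Phi(P)/\Phi(Q)$.

For a row $r\in Z$, some $T$-matching matches $r$ into $P$. By Lemma 4.2, $K[P+r]$ is cancellation-free, so $|(K/Q)_{rv}|=\operatorname{pm}K[P+r]/\Phi(Q)$. For $Y\subseteq Z-v$, we have
$$\Phi(Q\cup Y)=\Phi(Q)m^Y,\qquad\Phi(P\cup Y)=\Phi(P)m^Y+\sum_{r\in Y}\operatorname{pm}K[P+r]\,m^{Y-r}.$$
These identities give (7).

**(d)** Use $(K/Q,T)$ with the same terminal weights. It is coherent by Lemma 4.3. For $Y\subseteq Z$, the absence of cancellation gives $\operatorname{pm}K[Q\cup Y]=\Phi(Q)\operatorname{pm}(K/Q)[Y]$. This implies (7).

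**(e)** Put
$$m'_u=\frac{\Phi(Q+u)}{\Phi(Q)},\qquad m'_v=\frac{\Phi(Q+v)}{\Phi(Q)},\qquad w=\frac{\Phi(Q+u+v)}{\Phi(Q)}-m'_um'_v.$$
The first two numbers are positive by Lemma 6.2.

The usual path-switching argument shows that $w\ge0$. Superimpose a matching on $Q+u$ and a matching on $Q+v$. The alternating path that starts at $u$, possibly of length zero, cannot end at $v$, since its length would then be even. Switching along it is a weight-preserving injection into the pairs of matchings on $Q$ and $Q+u+v$.

Use $N^Q$ with these terminal weights and with an entry of absolute value $w$ at $(u,v)$. Then (7) holds. It remains to choose the sign of this entry.

Take $X$ from Lemma 6.2. In the coherent network $(K-X,T\setminus Q)$, eliminate $Q\setminus X$ by Lemma 4.3. The result is coherent and has a nonzero $(u,v)$ entry, and its other entries are those of $K-Q$. It stays coherent when $u$ and $v$ become terminals, because a submatrix that omits $u$ or $v$ also occurs in $N^Q$. Give our entry the sign of this nonzero entry. If $w=0$, a matching that covers the nonterminals still exists, since the other pages are feasible. □

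### 8.2 Procedure Description

**Procedure:** $\mathsf{Count}(N)$

**Input:** A weighted coherent network.

**Output:** The value $\Phi(V)$.

**Step 1:** If $N$ is rigid, return $|\det K|$. Otherwise, if $N$ is not elementary, apply Lemma 5.1 and return $\mathsf{Count}(N[V_1])\,\mathsf{Count}(N[V_2])$.

**Step 2:** Find a case of Theorem 5.2. In case (a), all terminals lie on one face of a plane graph. Then $\Phi(V)$ is a Pfaffian computable in polynomial time [8, 21]. Return it.

**Step 3:** In cases (b) and (e), take a smallest component $Q$ of $G-Z$. Call $\mathsf{Count}(N[Q\cup Y])$ for each $Y\subseteq Z$.

**Step 4:** Construct the quotient $N'$ of Lemma 8.3, and return $\Phi(Q)\,\mathsf{Count}(N')$.

The networks in Step 3 are coherent by Lemma 4.2. Correctness follows from (7).

### 8.3 Complexity Analysis

*Proof of Theorem 8.1.* The proofs in Section 5 are constructive. They require matching computations, connectivity and planarity tests, and a search over sets of four vertices. Thus each call takes polynomially many operations apart from its recursive calls.

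We show by induction that a network with $n\ge1$ vertices causes at most $n^4$ calls. This is immediate for Step 1 and for cases (a), (c), and (d). In the other cases, put $q=|Q|$ and note that $n^4-(n-q)^4\ge4q(n-q)^3$.

In case (b), we have $n-q\ge q+1$, and
$$4q(q+1)^3\ge1+q^4+(q+1)^4.$$
In case (e), we have $n-q\ge2q+2$, and
$$32q(q+1)^3\ge1+q^4+2(q+1)^4+(q+2)^4.$$
These inequalities account for the current call and the calls in Step 3.

It remains to bound the sizes of the numbers. Every network that occurs is obtained from the input by taking induced subnetworks and quotients. By (7), its function has the form
$$\Phi'(Y)=\Phi(Q^*\cup Y)/\Phi(Q^*)$$
for a set $Q^*$ of input vertices. Every value of $\Phi$ has polynomial encoding length. The weights of the network are recovered as
$$m'_v=\Phi'(\{v\}),\qquad|K'_{rc}|=\Phi'(\{r,c\})-m'_rm'_c.$$
Hence they too have polynomial encoding length, and the procedure runs in polynomial time. □
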